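# Gaussian Process Credible Intervals Survive Adaptive Sampling Only under Equivalence of Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exactly specified Gaussian process posterior is calibrated under every adaptive design. We determine how much misspecification this property tolerates when the kernel is the sum of a linear kernel and an arbitrary continuous kernel. We assume that the true covariance is dominated by a multiple of the working one, so that nonadaptive designs need only a constant multiple of the posterior standard deviation. Over adaptive designs, the required multiple stays bounded if and only if the true and working Gaussian measures are equivalent and the noise is Gaussian. Its order is then one plus the Hilbert–Schmidt norm of the relative covariance error. We also obtain sharp rates. A kernel amplitude that is wrong by a factor \(t\) costs \(1+|t-1|\sqrt{d_n}\), where \(d_n\) is the maximal effective dimension. A wrong range in a periodic Matérn kernel, at the correct microergodic parameter, costs a constant in dimension at most three, \(\sqrt{\log n}\) in dimension four, and a power of \(n\) in higher dimensions. With the correct prior, every non-Gaussian noise law of finite Fisher information costs the square root of the maximal information gain.

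## 1 Introduction

Gaussian process (GP) models supply the error bars used in Bayesian optimization and sequential experimentation. After observing
\[
y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,
\]
the analyst computes the posterior mean \(\mu_n\) and standard deviation \(\sigma_n\) for a working kernel \(k\). The reported interval is \(\mu_n(x)\pm\rho\,\sigma_n(x)\), and \(\rho\) is called its width.

When the points are chosen adaptively, two models give very different widths. If \(f\) is a fixed element of the reproducing kernel Hilbert space (RKHS), Hu and Simchi-Levi (2026) show that width \(\sqrt{\gamma_n}\) can be necessary, where \(\gamma_n\) is the maximal information gain. Their kernel has the form
\[
k\bigl((a,b),(a',b')\bigr)=aa'+k^\circ(b,b'). \tag{1}
\]
Their design steers the coordinate \(a\) with the residuals \(y_i-f(x_i)\), so it is built for one known \(f\). If instead \(f\) is drawn from the working prior, the noise is Gaussian, and the design sees only the data, then a constant width is exact at every point. This fact underlies Bayesian regret bounds (Srinivas et al., 2010).

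No prior is exactly right. For nonadaptive designs this matters little: a one percent error in the covariance changes the mean squared error by at most one percent, and the shape of the noise distribution does not change it at all. This suggests the following question.

> *How close to the truth must a Gaussian process model be for its intervals to keep a bounded width under all adaptive designs?*

We answer it for every kernel of the form (1). Let \(A\) be the relative error of the covariance \(k^\circ\), viewed as an operator on its RKHS. For nonadaptive designs it suffices that \(A\) is bounded. For adaptive designs with Gaussian noise and comparable kernels, the smallest valid width \(\rho_n\) satisfies
\[
\sup_n\rho_n\asymp1+\|A\|_{\mathrm{HS}}.
\]
The Feldman–Hájek condition for equivalence of Gaussian measures turns out to be exactly the condition for bounded width.

For example, suppose that the truth is drawn from the kernel of Hu and Simchi-Levi multiplied by \(1.01\). Then a design that never sees \(f\) forces the full width \(\sqrt{\gamma_n}\), and the error of the posterior mean grows polynomially in \(n\). We also bound the cost of non-Gaussian noise from both sides in terms of its Fisher information, which completes the classification.

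**Notation.** The operator, Frobenius and Hilbert–Schmidt norms are \(\|\cdot\|_{\mathrm{op}}\), \(\|\cdot\|_F\) and \(\|\cdot\|_{\mathrm{HS}}\). An unmarked norm is Euclidean or Hilbertian. We write \(k_x=k(\cdot,x)\), and \(u\otimes u\) is the operator \(v\mapsto\langle u,v\rangle u\). The symbol \(\preceq\) denotes the positive semidefinite order, for kernels as well as operators. Unless we say otherwise, constants in \(\asymp\) depend only on the parameters \(\lambda,\Lambda,\delta\) of Section 3.

## 2 Literature Review

**Online confidence intervals.** Self-normalized concentration gives width of order \(\sqrt{\gamma_n}\) for RKHS elements (Chowdhury and Gopalan, 2017), and Vakili et al. (2021) asked whether this is necessary. Lower bounds were proved by Khamaru et al. (2021) in finite dimension, by Lattimore (2023) in continuous time, and by Hu and Simchi-Levi (2026) for (1) with a periodic Sobolev kernel. Our truth is random, and its covariance can be arbitrarily close to the working one in relative operator norm.

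**Bayesian inference from adaptive data.** Zheng (2026) finds sharp simultaneous widths for exactly specified GP models. Du et al. (2025) prove Bernstein–von Mises theorems under which a misspecified prior is forgotten in finite-dimensional adaptive experiments. Our results show how this can fail in infinite dimension. Elder (2016) and de Heide and Grünwald (2021) study other limits of the Bayesian protection against adaptivity.

**Kriging with a wrong covariance.** For nonadaptive designs, Stein (1988) showed that equivalence of measures suffices for asymptotically optimal prediction with correct error bars. Kirchner and Bolin (2022) showed that it is not necessary, since compactness can replace the Hilbert–Schmidt condition. We find that adaptivity makes equivalence necessary, even for error bars that are correct only up to a constant. The role of dimension four in the equivalence of Matérn measures is known (Zhang, 2004; Anderes, 2010; Bolin and Kirchner, 2023).

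**Misspecification under sequential sampling.** Neiswanger and Ramdas (2021) replace credible intervals by martingale confidence sets. The closest work is Wang (2026, Theorem 5), which treats Matérn kernels in dimension at most three under uniformly vanishing posterior variance. It bounds the normalized shift of the posterior mean by the error in the microergodic parameter times a data-dependent sensitivity, plus a vanishing term. Our upper bound under Gaussian noise is an operator version of such a comparison. For the kernels (1), we add matching lower bounds, rates in every dimension, and a necessary and sufficient condition.

**Sources of the techniques.** The rank-one error identity and the use of a Cholesky factor to steer a linear coordinate come from Hu and Simchi-Levi, who build on Lattimore. Bias governed by the triangular part of a matrix also appears in Mikusheva and Sølvsten (2025). That residuals predict the error of a sample mean for every non-Gaussian law is the theorem of Kagan, Linnik and Rao (1965). The potential recursion in Appendix D goes back to Lai and Wei (1982).

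## 3 Preliminaries

This section fixes the working model, the true model, and the width that we study.

**The working model.** Let \(k^\circ\) be a nonzero continuous positive semidefinite kernel on a compact metric space \(\mathcal B\), with \(k^\circ(b,b)\le1\) and RKHS \(\mathcal H^\circ\). The analyst uses the kernel (1) on \(\mathcal X=[-1,1]\times\mathcal B\), whose RKHS is \(\mathbb R\oplus\mathcal H^\circ\), and the noise variance \(\lambda^2>0\).

With \(K_n=[k(x_i,x_j)]_{i,j\le n}\) and \(k_n(x)=(k(x,x_i))_{i\le n}\), set
\[
z(x)=(\lambda^2I+K_n)^{-1}k_n(x),\qquad \mu_n(x)=z(x)^\top y,\qquad \sigma_n^2(x)=k(x,x)-z(x)^\top k_n(x).
\]
The maximal information gain and maximal effective dimension are
\[
\gamma_n=\sup_{x_1,\ldots,x_n}\log\det(I+\lambda^{-2}K_n),\qquad
d_n=\sup_{x_1,\ldots,x_n}\operatorname{tr}\bigl[K_n(\lambda^2I+K_n)^{-1}\bigr].
\]
See Janz et al. (2026) for their orders for standard kernels.

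**The true model and online designs.**

**Assumption 1.** *There is \(\Lambda\ge1\) such that \(f(a,b)=\theta a+g(b)\), where \(\theta\sim\mathcal N(0,t_0)\) with \(t_0\in[1/\Lambda,\Lambda]\), and \(g\) is an independent, jointly measurable, centered GP with covariance \(k^\circ_\star\preceq\Lambda k^\circ\). The noise is i.i.d., independent of \(f\), and has mean zero and variance \(\lambda^2\).*

There is then a unique operator \(0\preceq T^\circ\preceq\Lambda I\) on \(\mathcal H^\circ\) with \(k_\star^\circ(b,b')=\langle k^\circ_b,T^\circ k^\circ_{b'}\rangle\). Put
\[
A=T^\circ-I,\qquad T=t_0\oplus T^\circ .
\]
We call the kernels *comparable* if also \(T\succeq\Lambda^{-1}I\). The prior is correct when \(T=I\).

**Definition 2.** *In an online design, \(x_i\) is a measurable function of \((x_j,y_j)_{j<i}\) and of a random seed independent of \(f\) and the noise. In an offline design, it depends on the seed alone.*

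**Existing guarantees.** Fix any \(b_0\in\mathcal B\), let \(x_0=(1,b_0)\), and define
\[
Z_n=\frac{\mu_n(x_0)-f(x_0)}{\sigma_n(x_0)}.
\]
Two standard facts serve as benchmarks. For an offline design, comparing covariances gives \(\mathbb EZ_n^2\le\Lambda\), with \(\mathbb EZ_n^2=1\) if \(T=I\). For \(T=I\) and Gaussian noise, Bayes' rule gives \(Z_n\sim\mathcal N(0,1)\) under every online design.

**The Bayesian width.** For a fixed \(\delta\in(0,1/2]\), let
\[
\rho_n=\inf\Bigl\{\rho\ge0:\ \sup_{\text{online designs}}\mathbb P(|Z_n|>\rho)\le\delta\Bigr\}.
\]
The probability averages over \(f\), the noise and the seed.

## 4 The Sharp Bayesian Width

We first construct the hard design and evaluate it for a fixed sequence of covariates. We then optimize over that sequence and treat non-Gaussian noise.

**The discrepancy matrix.** Call \(\mathbf b=(b_1,\ldots,b_m)\) *paired* if \(m\) is even and \(b_{2j-1}=b_{2j}\) for all \(j\). Let \(K^\circ\) and \(K^\circ_\star\) be its Gram matrices under the two kernels. Write \(\lambda^2I+K^\circ=LL^\top\), with \(L\) lower triangular with positive diagonal, and define
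\[
\Delta=L^{-1}(K_\star^\circ-K^\circ)L^{-\top},\qquad \mathcal D(\mathbf b)=\|\Delta\|_F .
\]
Let \(N\) be the strictly lower triangular part of \(\Delta\).

**Data generation.** When \(N\ne0\), set
\[
\eta=\frac1{2\sqrt{1+\lambda^2}},\qquad \kappa=\frac{\eta}{6\sqrt\Lambda\,\|N\|_F},\qquad a_i=\kappa\,(LNL^{-1}y)_i, \tag{2}
\]
and query \(x_i=(a_i,b_i)\). The matrix \(LNL^{-1}\) is strictly lower triangular, so \(a_i\) uses only earlier responses. Lemma C.1 explains how to keep \(a_i\) in \([-1,1]\) and how to fill any rounds after the \(m\)-th.

**Theorem 3 (Fixed covariates).** *Let Assumption 1 hold with Gaussian noise.*

*(i) For every paired \(\mathbf b\) of length at most \(n\), the design (2) satisfies, with probability at least \(2/3\),*
\[
\sqrt2\,|Z_n|\ \ge\ |\mu_n(x_0)-f(x_0)|\ \ge\ \frac{\lambda\,\mathcal D(\mathbf b)}{120(1+\lambda^2)\sqrt\Lambda}-8\sqrt\Lambda .
\]

*(ii) If the kernels are comparable, every online design whose second coordinates form a fixed sequence \(\mathbf b\) of length \(n\) satisfies \(\mathbb EZ_n^2\le C_\Lambda\bigl(1+\mathcal D(\mathbf b)^2\bigr)\).*

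In the remaining results, both coordinates may be chosen adaptively.

**Theorem 4 (Equivalence is necessary and sufficient).** *Let Assumption 1 hold with Gaussian noise. If the centered Gaussian measures with covariances \(k^\circ_\star\) and \(k^\circ\) are equivalent, then \(\sup_n\rho_n<\infty\). Otherwise \(\rho_n\to\infty\). For comparable kernels,*
\[
\sup_n\rho_n\asymp1+\|A\|_{\mathrm{HS}} .
\]

**Corollary 5 (Wrong amplitude).** *Let the noise be Gaussian and let \(f\) have covariance \(tk\), with \(t\in[1/2,2]\). For every \(k^\circ\) and every \(n\ge1\),*
\[
\rho_n\asymp1+|t-1|\sqrt{d_n},
\]
*with constants depending only on \(\lambda\) and \(\delta\).*

For the Sobolev kernel of order \(s\) used by Hu and Simchi-Levi, their spectral estimates give \(d_n\asymp\gamma_n\asymp n^{1/(2s)}\). The amplitude must therefore be known to relative accuracy \(n^{-1/(4s)}\). After rescaling the responses, Corollary 5 also covers a correct kernel with Gaussian noise of variance \(\lambda^2/t\).

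**Corollary 6 (Wrong Matérn range).** *Let the noise be Gaussian, \(t_0=1\), \(\mathcal B=(\mathbb R/2\pi\mathbb Z)^d\) and \(s>d/2\). Let \(k^\circ\) and \(k^\circ_\star\) be stationary, with Fourier coefficients*
\[
\alpha_l=c_0(\varkappa^2+|l|^2)^{-s},\qquad \alpha_l^\star=c_0(\varkappa_\star^2+|l|^2)^{-s},\qquad l\in\mathbb Z^d,
\]
*for distinct \(\varkappa,\varkappa_\star>0\). As \(n\to\infty\), with constants depending on all the fixed parameters,*
\[
\rho_n\asymp\begin{cases}1,&d\le3,\\ \sqrt{\log n},&d=4,\\ n^{(d-4)/(4s)},&d\ge5.\end{cases}
\]

Here \(A\) is compact, so the offline condition of Kirchner and Bolin holds in every dimension.

**Non-Gaussian noise.** Let \(J\in[1,\infty]\) be \(\lambda^2\) times the Fisher information of the noise for location. We have \(J=1\) exactly when the noise is Gaussian.

**Theorem 7 (Wrong noise law).** *Let Assumption 1 hold.*

*(i) If \(J>1\), then for all sufficiently large \(n\) some online design satisfies*
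\[
|Z_n|\ge c_\lambda\sqrt{(1-1/J)\,\gamma_n}
\]
*with probability at least \(2/3\), where \(c_\lambda>0\) depends only on \(\lambda\).*

*(ii) If \(T=I\) and \(J<\infty\), then every online design satisfies*
\[
(\mathbb EZ_n^2)^{1/2}\le1+\sqrt{(J-1)\,\gamma_n}.
\]

Thus a correct prior and \(1<J<\infty\) give width of order \(\sqrt{\gamma_n}\) for every \(k^\circ\), and the dependence on \(J\) is sharp as \(J\downarrow1\). Since \(\gamma_n\to\infty\), Theorems 4 and 7 together show that, under Assumption 1, the width is bounded if and only if the noise is Gaussian and the two measures are equivalent.

## 5 Discussion

A fixed design is exposed to the covariance error in one direction only, which is why an operator norm controls it. An online design can accumulate small errors from many directions in the single coefficient \(\theta\), and this produces the Hilbert–Schmidt norm. For comparable kernels, \(\mathcal D(\mathbf b)^2\) has the order of the Kullback–Leibler divergence between the true and working laws of \((g(b_i)+\epsilon_i)_i\). Theorem 3 therefore says that statistical evidence against the prior can be converted into bias.

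The results have several limits. The lower bounds use the linear component of (1). Their designs may depend on the true covariance or noise law, though not on the realized \(f\). They make no claim about particular algorithms such as GP-UCB. We have not optimized the dependence on \(\delta\), and we give no upper bound when \(J=\infty\).

Finally, our working kernel is fixed. Corollary 5 requires amplitude accuracy \(d_n^{-1/2}\), which is the accuracy one expects from estimating a variance with \(d_n\) effective observations. The adaptive coverage of plug-in intervals thus appears to be a borderline case, which we leave open.

## Appendix A. Useful Mathematical Tools

The following facts are standard.

**Lemma A.1 (Gaussian conditioning).** *Let \(F_i=\lambda^{-2}\sum_{j\le i}k_{x_j}\otimes k_{x_j}\) and \(V_i=I+F_i\). Then*
\[
\mu_n=\lambda^{-2}V_n^{-1}\sum_iy_ik_{x_i},\qquad \sigma_n^2(x)=\langle k_x,V_n^{-1}k_x\rangle,
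\]
\[
V_n^{-1}k_x=k_x-\sum_iz_i(x)k_{x_i},\qquad z_i(x)=\lambda^{-2}\langle k_{x_i},V_n^{-1}k_x\rangle,
\]
\[
V_{i-1}^{-1}-V_i^{-1}=\frac{V_{i-1}^{-1}k_{x_i}\otimes V_{i-1}^{-1}k_{x_i}}{\lambda^2+\sigma_{i-1}^2(x_i)},\qquad
\log\det V_n=\sum_i\log\Bigl(1+\frac{\sigma_{i-1}^2(x_i)}{\lambda^2}\Bigr).
\]
*If the noise is Gaussian and \(T\) is invertible, the true posterior under any online design is Gaussian. Its mean \(\mu_i^\star\) and its variance are obtained by replacing \(V_i\) with \(V_i^\star=T^{-1}+F_i\). The process \(\mu_i^\star\) is a martingale whose increments have conditional covariance \((V_{i-1}^\star)^{-1}-(V_i^\star)^{-1}\).*

**Lemma A.2 (Quadratic forms).** *If \(e\sim\mathcal N(0,S)\), then \(\operatorname{Var}(e^\top We)\le2\|S\|_{\mathrm{op}}^2\|W\|_F^2\). If \(\xi\) consists of independent uniform signs, then \(\operatorname{Var}(\xi^\top W\xi)\le2\|W\|_F^2\).*

**Lemma A.3 (Feldman–Hájek; Bogachev, 1998).** *The centered Gaussian measures with covariances \(k_\star^\circ\) and \(k^\circ\) are equivalent if and only if \(A\) is Hilbert–Schmidt and \(T^\circ\) is injective. In that case \(T^\circ\) has a bounded inverse.*

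**Lemma A.4 (Fisher information; Huber, 1981, Chapter 4).** *We have*
\[
J=\lambda^2\sup_\varphi\frac{(\mathbb E\varphi'(\epsilon))^2}{\mathbb E\varphi(\epsilon)^2},
\]
*where \(\varphi\) ranges over smooth compactly supported functions with nonzero denominator. If \(J<\infty\), the noise has a bounded, absolutely continuous density \(p\) with \(p'\in L^1\). The score \(\psi=-p'/p\) then satisfies \(\mathbb E\psi(\epsilon)=0\), \(\mathbb E\epsilon\psi(\epsilon)=1\) and \(\lambda^2\mathbb E\psi(\epsilon)^2=J\).*

## Appendix B. Properties of the Discrepancy Matrix

For a sequence \(b_1,b_2,\ldots\), define
\[
P_i=\Bigl(I+\lambda^{-2}\sum_{j\le i}k^\circ_{b_j}\otimes k^\circ_{b_j}\Bigr)^{-1},\qquad
v_i=\langle k^\circ_{b_i},P_{i-1}k^\circ_{b_i}\rangle\le1,\qquad
u_i=\frac{P_{i-1}k^\circ_{b_i}}{\sqrt{\lambda^2+v_i}}.
\]
The matrix \(L^{-1}\) maps observations to their standardized one-step prediction errors under \(k^\circ\). By Lemma A.1, applied to \(k^\circ\),
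\[
(L^{-1})_{ii}=\frac1{\sqrt{\lambda^2+v_i}},\qquad
(L^{-1})_{ij}=-\frac{\langle k^\circ_{b_j},P_{i-1}k^\circ_{b_i}\rangle}{\lambda^2\sqrt{\lambda^2+v_i}}\quad(j<i). \tag{3}
\]
The same lemma gives \(u_i=\sum_j(L^{-1})_{ij}k^\circ_{b_j}\), and hence
\[
\Delta_{ij}=\langle u_i,Au_j\rangle,\qquad P_{i-1}-P_i=u_i\otimes u_i. \tag{4}
\]

**Lemma B.1.** *For a paired sequence, \(\mathcal D(\mathbf b)^2\le4(1+\lambda^{-2})\|N\|_F^2\).*

*Proof.* Let \(i\) be odd, so that \(b_{i+1}=b_i\). By (4),
\[
P_ik^\circ_{b_i}=\frac{\lambda^2}{\lambda^2+v_i}P_{i-1}k^\circ_{b_i}.
\]
It follows that \(u_{i+1}=\sqrt{\pi_i}\,u_i\), where \(\pi_i=\lambda^2/(\lambda^2+2v_i)\). Therefore
\[
\Delta_{ii}^2+\Delta_{i+1,i+1}^2=\frac{1+\pi_i^2}{\pi_i}\Delta_{i+1,i}^2\le(2+4\lambda^{-2})\Delta_{i+1,i}^2 .
\]
Sum over odd \(i\) and add the off-diagonal contribution \(2\|N\|_F^2\). ∎

**Lemma B.2.** *There is an infinite paired sequence with \(\sum_iu_i\otimes u_i=I\) strongly. Its initial segments satisfy \(\mathcal D(b_1,\ldots,b_m)\uparrow\|A\|_{\mathrm{HS}}\in[0,\infty]\).*

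*Proof.* Visit each point of a countable dense subset of \(\mathcal B\) infinitely often, in pairs. After \(p\) visits to \(b\), we have \(\langle k_b^\circ,P_ik_b^\circ\rangle\le\lambda^2/p\). These kernel sections span a dense subspace and \(0\preceq P_i\preceq I\), so \(P_i\to0\) strongly.

Telescoping (4) gives the first claim. Using that claim twice yields
\[
\sum_{i,j}\langle u_i,Au_j\rangle^2=\sum_j\|Au_j\|^2=\|A\|_{\mathrm{HS}}^2. \qquad ∎
\]

## Appendix C. Proof of the Lower Bounds

### C.1 The posterior error at the test point

Fix \(b_1,\ldots,b_n\), and write \(y=\theta a+y^\circ\), where \(y_i^\circ=g(b_i)+\epsilon_i\). Define
\[
w=L^{-1}a,\qquad e=L^{-1}y^\circ,\qquad h=L^{-1}\bigl(k^\circ(b_0,b_i)\bigr)_{i\le n},
\]
\[
v=k^\circ(b_0,b_0)-\|h\|^2\in[0,1],\qquad \Xi=h^\top e-g(b_0).
\]
The vector \(e\) does not depend on the choice of \(a\) and is independent of \(\theta\). Its covariance is \(S=I+\Delta\preceq\Lambda I\). The variable \(\Xi\) is an offline prediction error with working variance \(v\), so \(\mathbb E\Xi^2\le\Lambda v\).

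We have \(\lambda^2I+K_n=L(I+ww^\top)L^\top\) and \(k_n(x_0)=L(w+h)\). The Sherman–Morrison formula then gives
\[
\mu_n(x_0)-f(x_0)=\frac{(1-h^\top w)(w^\top e-\theta)}{1+\|w\|^2}+\Xi,\qquad
\sigma_n^2(x_0)=\frac{(1-h^\top w)^2}{1+\|w\|^2}+v. \tag{5}
\]
Also \(\sigma_n^2(x_0)\le k(x_0,x_0)\le2\).

For \(a=0\), the error is \(\Xi-\theta\), whose density is at most \(\sqrt{\Lambda/(2\pi)}\). Hence
\[
\rho_n\ge\frac1{3\sqrt\Lambda}\qquad\text{for all }n. \tag{6}
\]

An *unconstrained rule* chooses each \(a_i\in\mathbb R\) from the seed and the earlier responses \(y_j=\theta a_j+y_j^\circ\). Since \(L\) is triangular, it may equivalently choose \(w_i\).

**Lemma C.1.** *Suppose that an unconstrained rule on \(m\) fixed covariates satisfies*
\[
\mathbb P\bigl(\|w\|\le\eta,\ |w^\top e|\ge R\bigr)\ge3/4 .
\]
*Then for every \(n\ge m\) there is an online design such that, with probability at least \(2/3\),*
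\[
\sqrt2|Z_n|\ge|\mu_n(x_0)-f(x_0)|\ge\tfrac25R-7\sqrt\Lambda .
\]

*Proof.* Extend the covariates arbitrarily and put \(w_i=0\) for \(i>m\). This changes neither \(\|w\|\) nor \(w^\top e\). Play \(a_i=(Lw)_i\) until this number first leaves \([-1,1]\), and play zero from then on.

Each row of \(L\) has norm at most \(\sqrt{1+\lambda^2}\). On the event \(\|w\|\le\eta\), the design therefore follows the rule throughout. On the same event \(\|w\|\le1/2\), and \(\|h\|\le1\) gives
\[
\frac{1-h^\top w}{1+\|w\|^2}\ge\frac25 .
\]
By (5), the absolute error is at least \(\frac25|w^\top e|-(\frac25|\theta|+|\Xi|)\). The term in parentheses has \(L^2\) norm at most \(\frac75\sqrt\Lambda\), so it exceeds \(7\sqrt\Lambda\) with probability at most \(1/25\). Finally, \(3/4-1/25>2/3\). ∎

### C.2 Proof of Theorem 3(i)

If \(N=0\), the bound is trivial by Lemma B.1. Otherwise, the rule (2) reads \(w=\kappa N(\theta w+e)\). Since \(N\) is nilpotent,
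\[
w=We,\qquad W=\sum_{j\ge0}(\theta\kappa N)^j\,\kappa N,
\]
and \(W\) is strictly lower triangular.

Put \(\eta'=\kappa\|N\|_F=\eta/(6\sqrt\Lambda)\). With probability at least \(15/16\) we have \(|\theta|\le4\sqrt\Lambda\). Condition on such a value of \(\theta\). Then \(\|\theta\kappa N\|_{\mathrm{op}}\le2\eta/3\le1/3\), so
\[
\|W-\kappa N\|_F\le\eta'/2,\qquad \|W\|_F\le3\eta'/2 .
\]
The strictly lower triangular part of \(S\) is \(N\). Consequently,
\[
\mathbb E[w^\top e\mid\theta]=\langle W,S\rangle_F=\langle W,N\rangle_F\ge\tfrac12\eta'\|N\|_F .
\]
Using \(S\preceq\Lambda I\) and Lemma A.2, we also have
\[
\mathbb E[\|w\|^2\mid\theta]\le\Lambda\|W\|_F^2\le\frac{\eta^2}{16},\qquad
\operatorname{Var}(w^\top e\mid\theta)\le2\Lambda^2\|W\|_F^2\le\frac\Lambda{32}.
\]
By the inequalities of Markov and Chebyshev, the hypothesis of Lemma C.1 holds with
\[
R=\frac{\eta\|N\|_F}{12\sqrt\Lambda}-\sqrt\Lambda .
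\]
Lemma B.1 gives \(\|N\|_F\ge\lambda\mathcal D(\mathbf b)/(2\sqrt{1+\lambda^2})\), and the stated bound follows. ∎

### C.3 Degenerate covariances

The measures can be singular even when \(A\) is Hilbert–Schmidt. This case needs a stopping rule.

**Lemma C.2.** *If the noise is Gaussian, \(A\) is Hilbert–Schmidt, and \(T^\circ\ell=0\) for a unit vector \(\ell\), then \(\rho_n\to\infty\).*

*Proof.* Use the sequence of Lemma B.2. The infinite vector \(e\) has covariance \(S=I+\Delta\), where \(\Delta\) is Hilbert–Schmidt on \(\ell_2\).

Let \(c_i=\langle\ell,u_i\rangle\). Then \((\Delta c)_i=\langle u_i,A\ell\rangle=-c_i\). Hence \(Sc=0\), and \(\sum_ic_ie_i=0\) in \(L^2\). Put
\[
s_j^2=\sum_{i>j}c_i^2=\langle\ell,P_j\ell\rangle>0,\qquad \omega_i^{(j)}=\frac{c_i\mathbf 1\{i>j\}}{s_j},
\]
\[
X_j=\sum_i\omega_i^{(j)}e_i=-\frac1{s_j}\sum_{i\le j}c_ie_i .
\]
The last expression is observable after round \(j\), provided that \(w_1=\dots=w_j=0\).

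The unit vectors \(\omega^{(j)}\) tend weakly to zero, and \(\Delta\) is compact. Thus \(\mathbb EX_j^2\to1\), and \(\mathbb EX_jX_{j'}\to0\) as \(j'\to\infty\) for each fixed \(j\). The Gaussian sequence \((X_j)\) therefore has arbitrarily large finite subfamilies whose covariance is arbitrarily close to the identity.

Given \(R\), choose a finite set \(\mathcal I\) such that \(\max_{j\in\mathcal I}|X_j|>R/\eta+1\) with probability at least \(7/8\). Next choose \(m>\max\mathcal I\) such that \(\max_{j\in\mathcal I}|\sum_{i>m}\omega_i^{(j)}e_i|\le1\) with probability at least \(7/8\).

Play \(w_i=0\) up to the first \(j\in\mathcal I\) with \(|X_j|>R/\eta+1\), and then play \(w_i=\eta\omega_i^{(j)}\) for \(j<i\le m\). This rule satisfies the hypothesis of Lemma C.1, and \(R\) was arbitrary. ∎

### C.4 Proof of Theorem 7(i)

We first extract an observable sign that is correlated with the noise.

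**Lemma C.3.** *Let \(J>1\). For some \(r\), there is a uniform sign \(\xi\), computed from the residuals \((\epsilon_j-\bar\epsilon)_{j\le r}\) and independent randomization, such that*
\[
\beta:=\frac{\sqrt r}{\lambda}\,\mathbb E[\xi\bar\epsilon]\ge\tfrac12\sqrt{1-1/J},\qquad \bar\epsilon=\frac1r\sum_{j\le r}\epsilon_j .
\]

*Proof.* Rescale so that \(\lambda=1\). Take a function from Lemma A.4, normalize it, and subtract its mean. This gives a bounded \(\varphi\) with two bounded derivatives such that
\[
\mathbb E\varphi(\epsilon)=0,\qquad \mathbb E\varphi'(\epsilon)=1,\qquad 1-\mathbb E\varphi(\epsilon)^2\ge\tfrac12(1-1/J).
\]
By Taylor's formula and the law of large numbers,
\[
U_r:=-r^{-1/2}\sum_j\varphi(\epsilon_j-\bar\epsilon)=r^{-1/2}\sum_j\bigl(\epsilon_j-\varphi(\epsilon_j)\bigr)+o_{\mathbb P}(1).
\]
Thus \((\sqrt r\bar\epsilon,U_r)\) converges in law to a Gaussian pair \((G,G-G')\), with \(\mathbb EG^2=1\) and \(\mathbb EG'^2=\mathbb E\varphi(\epsilon)^2<1\). The correlation \(\varrho\) of this pair is positive, and
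\[
1-\varrho^2=\min_c\mathbb E\bigl(G-c(G-G')\bigr)^2\le\mathbb EG'^2 .
\]

Let \(\xi\) be the sign of \(U_r\) minus its median, with ties randomized to make \(\xi\) uniform. The medians tend to zero and \(\sqrt r\bar\epsilon\) is bounded in \(L^2\). Hence
\[
\beta\to\varrho\sqrt{2/\pi}\ge\sqrt{(1-1/J)/\pi},
\]
and any sufficiently large \(r\) works. ∎

Fix this \(r\), and set \(\tau=\lambda/\sqrt r\) and \(m=\lfloor n/r\rfloor\). For \(m\) covariates with Gram matrix \(\bar K\), let \(\bar L\) be the Cholesky factor of \(\tau^2I+\bar K\). Put \(H=\tau\bar L^{-1}\), so that \(\|H\|_{\mathrm{op}}\le1\), and let \(M\) be the strictly lower triangular part of \(H\).

Up to scaling, \(\|M\|_F^2\) is the quantity \(E_n\) of Hu and Simchi-Levi. The next lemma bounds it for an arbitrary kernel.

**Lemma C.4.** *For all large \(n\), the covariates can be chosen so that \(\|M\|_F^2\ge\gamma_n/48\).*

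*Proof.* Build the sequence in blocks, using the kernel \(k^\circ\) and noise variance \(\tau^2\). Before block \(j\), let \(\tau^2\nu_j>0\) be the largest posterior variance. Repeat a maximizer \(p_j=\lceil1/\nu_j\rceil+1\) times.

By (3), each entry of \(M\) that links the \(i\)-th position of this block to an earlier position of the block has square
\[
\frac{\nu_j^2}{(1+(i-1)\nu_j)(1+i\nu_j)}.
\]
The contribution of the block to \(\|M\|_F^2\) is therefore at least
\[
\frac12\cdot\frac{(p_j-1)\nu_j}{1+(p_j-1)\nu_j}\cdot\frac{p_j\nu_j}{1+p_j\nu_j}\ge\frac18 .
\]
If \(q\) blocks are completed within \(m\) steps, then \(\|M\|_F^2\ge q/8\). Note that \(q\to\infty\) with \(n\).

The sequence \(\nu_j\) decreases to a limit \(\nu_\infty\). Each block at least halves the variance at its own point, and the posterior standard deviation is 1-Lipschitz in \(k_b^\circ\). By compactness, there are arbitrarily late pairs of blocks whose points are arbitrarily close. Hence \(\nu_\infty\le\nu_\infty/2\), so \(\nu_j\to0\).

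Let \(\gamma_n^\circ\) be the maximal information gain of \(k^\circ\) at noise variance \(\lambda^2\). For finite-rank \(F,F'\succeq0\),
\[
\log\det(I+F)\le\log\det(I+F'+F)\le\log\det(I+F')+\operatorname{tr}[(I+F')^{-1}F].
\]
Take \(F'\) from the first \(q\) blocks and \(F\) from an arbitrary design of size \(n\). This gives
\[
\gamma_n^\circ\le\sum_{j\le q}\log(1+p_j\nu_j)+\frac nr\,\nu_{q+1}.
\]
We have \(p_j\nu_j\le1+2\nu_j\) and \(n/r\le\sum_{j\le q+1}p_j\le(q+1)(\nu_{q+1}^{-1}+2)\). Thus \(\gamma_n^\circ\le(1+\log2+o(1))q\le2q\) for large \(n\).

Finally, repeating one point shows that \(\gamma_n^\circ\ge\log n-O(1)\). For large \(n\), it follows that
\[
\gamma_n\le\gamma_n^\circ+\log(1+n/\lambda^2)\le3\gamma_n^\circ\le6q. \qquad ∎
\]

*Proof of Theorem 7(i).* Divide the first \(rm\) rounds into \(m\) cells of length \(r\). Throughout cell \(j\), query \((\bar a_j,b_j)\), with \(b_j\) from Lemma C.4.

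Within a cell, the residuals of the responses equal those of the noise. The sign \(\xi_j\) of Lemma C.3 is therefore observable at the end of the cell. These signs are i.i.d. and independent of \(f\). Use the unconstrained rule
\[
\bar a=\bar L\bar w,\qquad \bar w=\frac{\eta}{4\|M\|_F}M\xi .
\]

Let \(\bar y^\circ\) be the vector of cell averages of \(y^\circ\), and let \(E=I_m\otimes\mathbf 1_r\) be the matrix that repeats each coordinate \(r\) times. The identity \((\lambda^2I+K^\circ)E=rE(\tau^2I+\bar K)\) shows that
\[
\|w\|=\|\bar w\|,\qquad w^\top e=\bar w^\top\bar L^{-1}\bar y^\circ .
\]

Write the average noise in cell \(j\) as \(\tau(\beta\xi_j+\epsilon_j')\), and note that \(\beta\le1\). Given \(\xi\), the variables \(\epsilon'_j\) are independent and centered, with variances at most 2. They are also independent of \(\bar g=(g(b_j))_{j\le m}\). We obtain
\[
w^\top e=\beta\,\bar w^\top H\xi+\bar w^\top(\bar L^{-1}\bar g+H\epsilon').
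\]
The first term has mean \(\eta\beta\|M\|_F/4\), and its variance is at most \(\eta^2/8\) by Lemma A.2. Given \(\xi\), the second term is centered, with variance at most \((\Lambda+2)\|\bar w\|^2\).

Since \(\mathbb E\|\bar w\|^2=\eta^2/16\), the total variance is at most \((\Lambda+4)\eta^2/16\le5\Lambda/64\). Lemma C.1 therefore applies with
\[
R=\tfrac14\eta\beta\|M\|_F-\sqrt\Lambda .
\]
Insert the bounds of Lemmas C.3 and C.4. Because \(\gamma_n\to\infty\), the additive constants are absorbed for large \(n\). ∎

## Appendix D. Proof of the Upper Bounds

*Proof of Theorem 3(ii).* Put \(Y=(w^\top e-\theta)/\sqrt{1+\|w\|^2}\). By (5),
\[
|Z_n|\le|Y|+|\Xi|/\sqrt v,
\]
where the last term is omitted if \(v=0\). That term has second moment at most \(\Lambda\).

The variable \(Y\) is a fixed function of \((\theta,e)\) and the seed. Under the working model it is the standardized posterior error of \(\theta\), so it is standard normal.

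Let \(s_j\ge1/\Lambda\) be the eigenvalues of \(t_0\oplus S\). The divergence of the true law of \((\theta,e)\) from the working law is
\[
\mathrm{KL}=\frac12\sum_j(s_j-1-\log s_j)\le\frac12\sum_j\frac{(s_j-1)^2}{s_j}\le\frac\Lambda2\bigl((t_0-1)^2+\mathcal D(\mathbf b)^2\bigr).
\]
The Donsker–Varadhan inequality gives \(\mathbb EY^2/4\le\mathrm{KL}+\log\sqrt2\), which proves the claim. ∎

**Lemma D.1.** *Let the noise be Gaussian and the kernels comparable, and put \(B=T^{-1}-I\). Every online design satisfies*
\[
\mathbb EZ_n^2\le\Lambda+\mathbb E\operatorname{tr}\bigl[B\bigl(T-(T^{-1}+F_n)^{-1}\bigr)B\bigr]. \tag{7}
\]

*Proof.* Since \(V_n^\star\succeq V_n/\Lambda\), the true posterior variance at \(x_0\) is at most \(\Lambda\sigma_n^2(x_0)\).

From \(V_n\mu_n=V_n^\star\mu_n^\star\), we get \(\mu_n-\mu_n^\star=V_n^{-1}B\mu_n^\star\). The Cauchy–Schwarz inequality and \(V_n\succeq I\) then give
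\[
|\mu_n(x_0)-\mu_n^\star(x_0)|\le\sigma_n(x_0)\|B\mu_n^\star\|.
\]
Hence \(\mathbb EZ_n^2\le\Lambda+\mathbb E\|B\mu_n^\star\|^2\). Summing the covariances of the martingale increments in Lemma A.1 yields (7). ∎

*Proof of Theorem 7(ii).* Condition on the data. The conditional law of \(f\) is its prior reweighted by \(\prod_ip(y_i-f(x_i))\). With \(z=z(x_0)\) and \(\sigma=\sigma_n(x_0)\), set
\[
W=-Z_n,\qquad u=\frac{V_n^{-1}k_{x_0}}{\sigma},\qquad U=\frac{f(x_0)-\sum_iz_if(x_i)}{\sigma}.
\]
Lemma A.1 gives
\[
u(x_0)=\sigma,\qquad \langle u,V_nu\rangle=1,\qquad W=U-\lambda^{-2}\sum_iu(x_i)\epsilon_i .
\]

Under the prior, with the data held fixed, \(U\) is Gaussian and \(\operatorname{Cov}(U,f(x))=u(x)\). The shift \(f\mapsto f+tu\) increases \(W\) by \(t\) and decreases \(\epsilon_i=y_i-f(x_i)\) by \(tu(x_i)\).

Let \(\chi\) denote clipping to \([-R,R]\). The function \(\chi(W)\prod_ip(\epsilon_i)\) is bounded and absolutely continuous along every line in the direction \(u\), with integrable derivative. Gaussian integration by parts along these lines gives
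\[
\mathbb E\Bigl[\chi(W)\Bigl(U-\sum_iu(x_i)\psi(\epsilon_i)\Bigr)\Bigm|\text{data}\Bigr]=\mathbb E[\chi'(W)\mid\text{data}]\le1 .
\]

Put \(\zeta_i=\epsilon_i-\lambda^2\psi(\epsilon_i)\) and \(Y=\lambda^{-2}\sum_iu(x_i)\zeta_i\). The inner parenthesis above equals \(W+Y\). Since \(\chi(W)^2\le W\chi(W)\), taking expectations gives
\[
\|\chi(W)\|_{L^2}^2\le1+\|\chi(W)\|_{L^2}\|Y\|_{L^2}.
\]
Solving this inequality and letting \(R\to\infty\), we find \(\|Z_n\|_{L^2}\le1+\|Y\|_{L^2}\).

It remains to bound \(Y\). Let
\[
G_i=\lambda^{-2}\sum_{j\le i}\zeta_jk_{x_j},\qquad \Phi_i=\langle G_i,V_i^{-1}G_i\rangle .
\]
Then \(Y^2=\langle u,G_n\rangle^2\le\Phi_n\). By Lemma A.4, \(\zeta_i\) is centered with variance \(\lambda^2(J-1)\). It is independent of \((G_{i-1},x_1,\ldots,x_i)\). Using \(V_i\succeq V_{i-1}\), we obtain
\[
\mathbb E\Phi_i\le\mathbb E\Phi_{i-1}+(J-1)\,\mathbb E\frac{\sigma_{i-1}^2(x_i)}{\lambda^2+\sigma_{i-1}^2(x_i)} .
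\]
The inequality \(t/(1+t)\le\log(1+t)\) and Lemma A.1 now give \(\mathbb E\Phi_n\le(J-1)\gamma_n\). ∎

## Appendix E. Proof of the Characterizations

Markov's inequality gives \(\rho_n^2\le\delta^{-1}\sup\mathbb EZ_n^2\), with the supremum over online designs. In the other direction, Theorem 3(i) and (6) give
\[
\rho_n\ge c\,\bigl(1+\mathcal D(\mathbf b)\bigr)\quad\text{for every paired }\mathbf b\text{ of length at most }n, \tag{8}
\]
where \(c>0\) depends only on \(\lambda\) and \(\Lambda\).

*Proof of Theorem 4.* For comparable kernels, the trace in (7) is at most
\[
\operatorname{tr}(BTB)\le\Lambda\bigl((t_0-1)^2+\|A\|_{\mathrm{HS}}^2\bigr).
\]
For all kernels satisfying Assumption 1, (8) and Lemma B.2 give \(\liminf_n\rho_n\ge c(1+\|A\|_{\mathrm{HS}})\). Together, these prove the two-sided estimate.

If the measures are equivalent, Lemma A.3 makes the kernels comparable after enlarging \(\Lambda\), so the width is bounded. If they are not equivalent, then either \(\|A\|_{\mathrm{HS}}=\infty\) or Lemma C.2 applies. In both cases \(\rho_n\to\infty\). ∎

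*Proof of Corollary 5.* Here \(T=tI\), and we may take \(\Lambda=2\). The trace in (7) equals
\[
\frac{(t-1)^2}{t}\operatorname{tr}\bigl[tF_n(I+tF_n)^{-1}\bigr]\le2(t-1)^2d_n,
\]
which gives the upper bound.

For the lower bound, (6) lets us assume that \(q=\lfloor d_n/2\rfloor\ge1\). Note that \(q\le n/2\).

Let \(\mathcal E\subset\mathcal H^\circ\) be a subspace of dimension less than \(q\). Bound \(F_n(I+F_n)^{-1}\) by \(I\) on \(\mathbb R\oplus\mathcal E\), and by \(F_n\) on the orthogonal complement. Taking traces gives
\[
d_n\le q+\frac n{\lambda^2}\max_b\operatorname{dist}(k_b^\circ,\mathcal E)^2 .
\]
Every such subspace therefore lies at squared distance at least \(\lambda^2q/n\) from some kernel section.

Choose \(q\) points that maximize the determinant of their Gram matrix \(K\) under \(k^\circ\). By the preceding bound, this determinant is positive. By maximality, each chosen section lies at squared distance at least \(\lambda^2q/n\) from the span of the others.

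These squared distances are the reciprocals of the diagonal entries of \(K^{-1}\), so \(\operatorname{tr}K^{-1}\le n/\lambda^2\). Consequently, at least \(q/2\) of the eigenvalues \(\omega_j\) of \(K\) satisfy \(\omega_j\ge\lambda^2q/(2n)\).

Repeat each point \(p=2\lfloor n/(2q)\rfloor\ge n/(2q)\) times. The resulting sequence is paired, has length at most \(n\), and satisfies
\[
\mathcal D(\mathbf b)^2=(t-1)^2\sum_j\Bigl(\frac{p\omega_j}{\lambda^2+p\omega_j}\Bigr)^2\ge\frac{(t-1)^2q}{50}.
\]
Since \(q\ge d_n/4\), the claim follows from (8). ∎

*Proof of Corollary 6.* The real trigonometric functions form an orthonormal basis \((\phi_l)\) of \(\mathcal H^\circ\), after a scaling for which \(\|\phi_l\|_\infty^2\le2\alpha_l\). They are eigenvectors of \(T^\circ\), with eigenvalues \(t_l=\alpha_l^\star/\alpha_l\). The kernels are comparable, all the numbers \(t_l-1\) have the same sign, and \(|t_l-1|\asymp(1+|l|)^{-2}\).

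For the upper bound, we use
\[
\langle\phi_l,(V_n^\star)^{-1}\phi_l\rangle\ge\langle\phi_l,V_n^\star\phi_l\rangle^{-1}\ge\bigl(t_l^{-1}+2n\alpha_l/\lambda^2\bigr)^{-1}.
\]
The trace in (7) is therefore at most
\[
\sum_l(t_l-1)^2\min\{\Lambda,\,2n\alpha_l/\lambda^2\}\ \asymp\sum_{|l|\le n^{1/(2s)}}(1+|l|)^{-4}. \tag{9}
\]

For the lower bound, take a regular grid with \(q=\lceil n^{1/(2s)}\rceil\) points per axis. Since \(2s>d\), we have \(q^d\le n/2\) for large \(n\). Repeat every grid point \(2\lfloor n/(2q^d)\rfloor\) times, which gives a total length \(n'\in[n/2,n]\).

The characters of the grid are common eigenvectors of \(K^\circ\) and \(K^\circ_\star\). Their eigenvalues are \(n'\sum_{j\equiv l}\alpha_j\) and \(n'\sum_{j\equiv l}\alpha_j^\star\), with congruence taken modulo \(q\) in each coordinate. For \(\|l\|_\infty<q/2\), we have
\[
\sum_{j\equiv l}\alpha_j\le\alpha_l+Cq^{-2s}\le C'\alpha_l,\qquad \lambda^2\le C'n'\alpha_l .
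\]
The differences \(\alpha_j^\star-\alpha_j\) share one sign, so no cancellation occurs in the aliased sums. Thus
\[
\mathcal D(\mathbf b)^2\ge\sum_{\|l\|_\infty<q/2}\Bigl(\frac{n'\sum_{j\equiv l}(\alpha_j^\star-\alpha_j)}{\lambda^2+n'\sum_{j\equiv l}\alpha_j}\Bigr)^2\ge c\sum_{\|l\|_\infty<q/2}(t_l-1)^2,
\]
which has the same order as (9). That order is \(1\) for \(d\le3\), \(\log n\) for \(d=4\), and \(n^{(d-4)/(2s)}\) for \(d\ge5\). Taking square roots and applying (7) and (8) completes the proof. ∎
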